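\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{The minimax exponent for forecasting stationary Gaussian processes,\\ and a factor of four in autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimax ratio, over all centered stationary Gaussian processes, between the one-step mean squared error of a forecaster trained on $T$ samples and that of the best linear predictor. We assume no mixing, ergodicity or correct specification. With $d$ covariates the ratio is $\exp((1+o(1))d^2/T)$ as $d\to\infty$ and $T/d\to\infty$. For a scalar process predicted from its own $L$ lags it is $\exp((1+o(1))L^2/(4T))$ as $T/L\to\infty$ and $L/\log T\to\infty$. The second exponent is approached by averaging forward--backward least squares fits. For even $L$, ordinary least squares has at least four times this exponent, even on correctly specified autoregressions. The proofs rest on a self-normalized lower bound for the empirical covariance in which no parameter of the process appears.
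\end{abstract}

\section{Introduction}

Let $(X_t)_{t\in\mathbb Z}$ be a centered stationary Gaussian process in $\R^d$, with empirical covariance
\begin{equation}\label{eq:empcov}
\widehat\Sigma_X\triangleq\frac1T\sum_{t=0}^{T-1}X_tX_t^\T .
\end{equation}
Lower bounds on \eqref{eq:empcov} are central to the theory of learning from dependent data \cite{SMT18,ZT22}. Ziemann \cite{Zie22} obtains such a bound for causal Gaussian processes by discarding the part of each block of samples that is predictable from earlier blocks. The burn-in then depends on the block length and on a condition number, and nothing is left if the process is perfectly predictable. Here we keep the predictable part and show that
\begin{equation}\label{eq:informal}
\widehat\Sigma_X\succeq \frac{c}{d^2}\,\E\big[X_TX_T^\T\mid X_{0:T-1}\big]
\end{equation}
with high probability once $T\ge Cd^2$, where $c,C>0$ are universal (Theorem~\ref{thm:lev}). The underlying moment bound is precise enough to identify the minimax exponent for forecasting. It is $d^2/T$ for general covariates (Theorem~\ref{thm:minimax}) and $L^2/(4T)$ when the covariates are $L$ lags of the response (Corollary~\ref{cor:ar}). Both statements are asymptotic, for $1\ll d\ll T$ and $\log T\ll L\ll T$ respectively.

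\paragraph{Motivation}
Let $(X_t,Y_t)\in\R^d\times\R$ be centered, jointly Gaussian and stationary. We observe $X_{0:T}$ and $Y_{0:T-1}$ and forecast $Y_T$. The benchmark is $\sigma^2\triangleq\min_\theta\E(Y_0-\theta^\T X_0)^2$. Let $\mathcal R(d,T)$ be the infimum of all $R$ for which a single forecaster $\widehat Y$ satisfies
\begin{equation}\label{eq:ratio}
\E(Y_T-\widehat Y)^2\le R\,\sigma^2\qquad\text{for every such process.}
\end{equation}
For independent samples, ordinary least squares (OLS) achieves $R=1+d/(T-d-1)$. The growth of $\mathcal R(d,T)$ therefore measures the price of arbitrary dependence.

The results we know of do not show that $\mathcal R(d,T)$ is finite. Bounds that avoid mixing require martingale noise \cite{SMT18,Zie22}. The bounds of \cite{ZTPM23,ZTPM24} allow misspecification but require mixing. They concern the risk on an independent sample, where mixing cannot be avoided in general \cite{NWB20}. Regret bounds for online regression \cite{Vov01,AW01} involve the size of the responses and of the comparator, which can be arbitrarily large relative to $\sigma$. For autoregressions, Akaike's ratio $1+L/T$ \cite{Aka69} has been justified for forecasts of the observed path \cite{IW03,God07}, but asymptotically for a fixed process under spectral assumptions. We will see that it does not hold uniformly.

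We use several known ideas. The link between minimax risk and leverage is developed for independent data in \cite{Mou22}. Averaging over suffixes of a stationary path is used for Markov chains in \cite{HJW23}, and we combine it with the recursive residuals of \cite{BDE75}. Forward--backward least squares is due to \cite{Nut76,UC76}, and the use of antisymmetric polynomials in linear prediction is familiar from \cite{DG86}.

\paragraph{Notation}
All Gaussian processes are centered. We write $x_{i:j}$ for $(x_i,\dots,x_j)$, $\B$ for the backshift, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For $K\succeq0$, let $\gamma_1(K)\ge\gamma_2(K)\ge\dots$ be its eigenvalues, continued by zeros. Let $e_i(K)$ be their $i$th elementary symmetric polynomial, which is also the sum of the $i\times i$ principal minors of $K$. Set
\[
\s_k(K)\triangleq\sum_{i=0}^k e_i(K),\qquad \rho_k(K)\triangleq\frac{\det(I+K)}{\s_k(K)}\ge1 .
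\]
Thus $\rho_k(K)=1$ exactly when $K$ has rank at most $k$. The variables $\xi_t$ are standard Gaussian and independent of each other and of everything else.

\section{Preliminaries}

For $S\succeq0$ define the leverage $\ell(x,S)\triangleq\sup_v\{2v^\T x-v^\T Sv\}$. It equals $x^\T S^\dagger x$ if $x$ is in the range of $S$ and $+\infty$ otherwise. It is lower semicontinuous, and $xx^\T\preceq\ell(x,S)S$ whenever it is finite. We study
\[
\ell_T\triangleq\ell(X_T,T\widehat\Sigma_X).
\]
Our bounds are expressed through the numbers
\begin{equation}\label{eq:beta}
\beta(n,k)\triangleq\frac{(n+k)!\,(n-k)!}{(n!)^2}=\prod_{j=1}^k\Big(1+\frac{k}{n+1-j}\Big)=\prod_{j>n}\Big(1-\frac{k^2}{j^2}\Big)^{-1},\qquad 0\le k\le n .
\end{equation}
They increase with $k$ and decrease with $n$. The two products give
\begin{equation}\label{eq:betabounds}
\frac{k^2}{n+1}\le\log\beta(n,k)\le\frac{k^2}{n+1-k}.
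\end{equation}

Two lemmas do most of the work. The first reduces leverage to a scalar problem. It replaces the usual covering argument by one random direction, so no condition number enters.

\begin{lemma}\label{lem:gauss}
Let $U_0,\dots,U_{n-1},U$ be centered jointly Gaussian vectors in $\R^d$ such that $S=\sum_{t<n}U_tU_t^\T$ is almost surely invertible. For deterministic $v\in\R^d$, let $K(v)$ be the covariance matrix of $(v^\T U_t)_{t<n}$ and let
\[
p(v)\triangleq\Var\big(v^\T U\mid v^\T U_t+\xi_t,\ 0\le t<n\big).
\]
Let $\bv$ have conditional law $N(0,S^{-1})$ given $U_0,\dots,U_{n-1},U$. For every integer $q\ge1$ and $\e\in(0,1]$:
\begin{enumerate}
\item[(a)] $\E(1+U^\T S^{-1}U)^q\le(18/\e)^{d/2}\,\E(1+p(\bv))^{(1+\e)q}$;
\item[(b)] $\E\,\rho_{d+1}(K(\bv))^{1/2}\le(17d)^d$.
\end{enumerate}
\end{lemma}

Part (b) says that the scalar process in direction $\bv$ has effective rank about $d$ or less. The second lemma, which is where stationarity is used, limits how fast such a process can grow.

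\begin{lemma}\label{lem:toeplitz}
Let $\Gamma_n$ be the covariance matrix of $n$ consecutive values of a scalar stationary process. Then $e_k(\Gamma_{n+1})\le\beta(n,k)\,e_k(\Gamma_n)$ for $0\le k\le n$.
\end{lemma}

This follows from an endpoint inequality for sums of $k$ exponentials. In continuous time the order $k^2$ is due to K\'os, and Erd\'elyi \cite{Erd16} surveys the constants and conjectures the sharp one; see also \cite{Zha26}. We need the sharp constant in discrete time and include a proof.

\section{Results}

Combining the two lemmas bounds the moments of the leverage.

\begin{theorem}\label{thm:lev}
Let $X$ be a stationary Gaussian process in $\R^d$. For every $\e\in(0,1]$ and every integer $q\ge1$ with $T\ge d+4q+1$:
\[
\E(1+\ell_T)^q\le\Big(\frac{73d}{\sqrt\e}\Big)^d\,\beta(T-4q,d+1)^{(1+\e)q}.
\]
\end{theorem}

Take $\e=1$ and $q=\lfloor T/8\rfloor$. Markov's inequality and \eqref{eq:betabounds} give a universal $C$ such that, if $T\ge C(d^2+\log(1/\delta))$, then
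\[
\ell_T\le \frac{C(d^2+\log(1/\delta))}{T}
\]
with probability at least $1-\delta$. By conditional Jensen the same holds for $\E[\ell_T\mid X_{0:T-1}]$. Since $X_TX_T^\T\preceq T\ell_T\widehat\Sigma_X$, this proves \eqref{eq:informal}.

Small leverage does not make OLS a good forecaster. Let $d=1$, let $X_t$ be constant in time, and let $Y$ be an independent Gaussian sinusoid of frequency $\pi/T$. OLS forecasts the sample mean of $Y$, and its ratio in \eqref{eq:ratio} is $|1-T^{-1}\sum_{t=1}^Te^{-\mathrm i\pi t/T}|^2\to1+4/\pi^2$.

We therefore average over window lengths. Fix $\alpha\ge1$ and put $w_t=(t+1)^\alpha$. For $n=0,\dots,T$, let $\widehat\theta_n$ be the minimum norm minimizer of
\begin{equation}\label{eq:wls}
\sum_{t=0}^{n-1}w_t\big(Y_{T-n+t}-\theta^\T X_{T-n+t}\big)^2,
\end{equation}
and let $S_n$ be the matrix of its quadratic part in $\theta$. The forecast is
\begin{equation}\label{eq:forecast}
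\widehat Y\triangleq\frac{\sum_{n=0}^Tc_n\,\widehat\theta_n^\T X_T}{\sum_{n=0}^Tc_n},\qquad c_n\triangleq\frac{w_n}{1+h_n},\qquad h_n\triangleq w_n\,\ell(X_T,S_n).
\end{equation}
The denominator is almost surely positive under the hypotheses below.

\begin{theorem}\label{thm:upper}
For every $\alpha\ge1$ there is a constant $C_\alpha$ such that, for all $d\ge1$, all $T\ge C_\alpha d$ and every stationary Gaussian process $(X,Y)$ in $\R^d\times\R$:
\begin{equation}\label{eq:upper}
\E(Y_T-\widehat Y)^2\le\sigma^2\exp\left(\frac{(1+2/\alpha)d^2+C_\alpha d\log(2d)}{T}\right).
\end{equation}
If in addition $\E X_0X_0^\T\preceq\kappa\Cov(X_0\mid X_t,\ t<0)$ for some $\kappa\ge1$, then also
\begin{equation}\label{eq:upperkappa}
\E(Y_T-\widehat Y)^2\le\sigma^2\exp\left(\frac{C_\alpha d\log(2d\kappa)}{T}\right).
\end{equation}
\end{theorem}

The residuals of the best linear predictor may be correlated over time, and with past and future covariates. The forecaster does not know $\kappa$. By \eqref{eq:upperkappa} it is within a logarithm of the rate for independent data when the innovations carry a fixed share of the variance. In the worst case, \eqref{eq:upper} is sharp.

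\begin{theorem}\label{thm:minimax}
For $T\ge d$ we have $\mathcal R(d,T)\ge\beta(T,d)$. For every fixed $c>1$,
\[
\log\mathcal R(d,T)=(1+o(1))\log\frac{(T+d)!\,(T-d)!}{(T!)^2}\qquad\text{as }d\to\infty,
\]
uniformly over $T\ge cd$. In particular $\log\mathcal R(d,T)=(1+o(1))d^2/T$ if also $T/d\to\infty$.
\end{theorem}

Thus, for a ratio close to one, arbitrary Gaussian dependence costs a factor $d$ in sample size. The extremal covariates are slow sinusoids, which imitate a polynomial trend.

\section{Example: Forecasting by Autoregression}\label{sec:ar}

Let $Y$ be any scalar stationary Gaussian process. We observe $Y_{-L:T-1}$ and compete with the best linear predictor from $L$ lags:
\[
X_t\triangleq(Y_{t-1},\dots,Y_{t-L})^\T,\qquad\sigma_L^2\triangleq\min_\theta\E(Y_0-\theta^\T X_0)^2 .
\]
Let $\mathcal R_{\mathsf{AR}}(L,T)$ be the corresponding minimax ratio \eqref{eq:ratio}. Theorem~\ref{thm:upper} gives an exponent of about $L^2/T$, and this can be improved.

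The autocovariance is even, so the same coefficients predict $Y'_t\triangleq Y_{t-L}$ from $X'_t\triangleq(Y_{t-L+1},\dots,Y_t)^\T$ with the same error variance. Replace \eqref{eq:wls} by
\begin{equation}\label{eq:fb}
\sum_{t=0}^{n-1}w_t\Big[\big(Y_{T-n+t}-\theta^\T X_{T-n+t}\big)^2+\lambda\big(Y'_{T-n+t}-\theta^\T X'_{T-n+t}\big)^2\Big],\qquad\lambda=\frac1T .
\end{equation}
Define $\widehat\theta_n$ and $S_n$ from this criterion, and let $\widehat Y_{\mathsf{FB}}$ be the resulting forecast \eqref{eq:forecast}.

\begin{theorem}\label{thm:arupper}
For every $\alpha\ge1$ there is a constant $C_\alpha$ such that, for all $L\ge1$, all $T\ge C_\alpha L$ and every scalar stationary Gaussian process:
\[
\E(Y_T-\widehat Y_{\mathsf{FB}})^2\le\sigma_L^2\exp\left(\frac{(1+2/\alpha)L^2/4+C_\alpha L\log T}{T}\right).
\]
\end{theorem}

A filter that is small on both the observed path and its reversal is, after one differencing, built from two small antisymmetric filters. These lie in a common space of dimension about $L/2$, and it is this dimension that gets squared.

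The matching lower bound needs no misspecification.

\begin{theorem}\label{thm:arlower}
Let $T\ge L\ge2$. Take suprema over stationary Gaussian autoregressions of order at most $L$ with innovation variance one.
\begin{enumerate}
\item[(a)] Every forecaster satisfies $\sup\E(Y_T-\widehat Y)^2\ge\exp\big(\lfloor L/2\rfloor^2/(T+2)\big)$.
\item[(b)] If $L$ is even, OLS on $L$ lags satisfies $\sup\E(Y_T-\widehat Y_{\mathsf{OLS}})^2\ge\exp\big(L^2/(T+1)\big)$.
\end{enumerate}
\end{theorem}

Since $\alpha$ is arbitrary, Theorems~\ref{thm:arupper} and~\ref{thm:arlower}(a) give the following.

\begin{corollary}\label{cor:ar}
If $T/L\to\infty$ and $L/\log T\to\infty$, then
\[
\log\mathcal R_{\mathsf{AR}}(L,T)=(1+o(1))\frac{L^2}{4T}.
\]
\end{corollary}

For a fixed target ratio $R>1$ and large even $L$, about $L^2/(4\log R)$ samples thus suffice, while OLS needs at least $L^2/\log R-1$.

Two cases are left open. If $T$ is exponentially large in $L$, our bounds only place the constant between $1/4$ and $1$. For a process in $\R^p$ with $p\ge2$, Theorem~\ref{thm:upper} applies to each linear functional of the response with $d=pL$, but we do not determine the optimal constant.

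\section{Proofs}

Throughout, $\eta\triangleq1/(7\alpha)$, so that
\begin{equation}\label{eq:eta}
(1+\eta)^3(1+1/\alpha)\le1+2/\alpha .
\end{equation}
Unless stated otherwise, $C$ depends only on $\alpha$ and may change from line to line.

When bounding moments of a leverage we may assume that every finite segment of $X$ (or of $Y$, in the autoregressive case) has a density. To see this, add a small multiple of independent white noise, which preserves stationarity and the condition involving $\kappa$. Then remove it by lower semicontinuity and Fatou's lemma. Under this assumption, the Gram matrices to which we apply Lemma~\ref{lem:gauss} are almost surely invertible, since their determinants are nonzero polynomials in the data.

We begin with the scalar problem.

\begin{lemma}\label{lem:scalar}
Let $x$ be a scalar stationary Gaussian process and let $0<w_0\le w_1\le\dots$. Let $K_n$ be the covariance matrix of $(\sqrt{w_t}x_t)_{0\le t<n}$, and let $p_n=\Var(\sqrt{w_n}x_n\mid\sqrt{w_t}x_t+\xi_t,\ 0\le t<n)$. For integers $m\ge1$, $m'\ge0$ and $1\le k\le n-m-m'$:
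\begin{equation}\label{eq:scalar}
\frac{w_{n-m}}{w_n}\,m\log(1+p_n)\le(m+m')\log\beta(n-m-m',k)+k\log\frac{w_n}{w_{m'}}+\log\rho_k(K_n).
\end{equation}
If $w_t=(t+1)^\alpha$ and $n\ge Ck$, then
\begin{equation}\label{eq:scalar2}
(n+1)\log(1+p_n)\le b_0+C\log\rho_k(K_n)
\end{equation}
with $b_0=(1+\eta)k^2+Ck$. If $\Var x_0\le\kappa\Var(x_0\mid x_t,\ t<0)$ with $\kappa\ge1$, then \eqref{eq:scalar2} also holds with $b_0=Ck\log(2k\kappa)$.
\end{lemma}

\begin{proof}
Put $D_j=\det(I+K_j)$ and $r_j=p_j/w_j$. The Schur complement formula gives $D_{j+1}=(1+w_jr_j)D_j$. Also $r_{j+1}\le r_j$: discard the observation at time $0$, raise the noise variance on each remaining $x_t$ from $1/w_t$ to $1/w_{t-1}$, and shift time by one. Hence
\begin{equation}\label{eq:incr}
D_{j+1}/D_j\ge1+\frac{w_j}{w_n}p_n\ge(1+p_n)^{w_j/w_n},\qquad j<n .
\end{equation}
So the left side of \eqref{eq:scalar} is at most $\log(D_n/D_{n-m})$. For $i\le k$, expanding in principal minors and using Lemma~\ref{lem:toeplitz} gives
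\[
e_i(K_n)\le w_n^i\,e_i(\Gamma_n)\le w_n^i\,\beta(n-m-m',k)^{m+m'}e_i(\Gamma_{n-m-m'}).
\]
Keeping only the minors indexed within $\{m',\dots,n-m-1\}$ gives $e_i(K_{n-m})\ge w_{m'}^i\,e_i(\Gamma_{n-m-m'})$. Sum over $i\le k$ and use $D_n=\rho_k(K_n)\s_k(K_n)$ and $\s_k(K_{n-m})\le D_{n-m}$. This proves \eqref{eq:scalar}.

For \eqref{eq:scalar2}, choose $\delta\in(0,1/8)$ such that $(1+\delta)(1-2\delta)^{-\alpha}(1-4\delta)^{-1}\le1+\eta$. For $n\ge k/\delta$ take $m=\lceil\delta n\rceil$ and $m'=\lfloor\delta m\rfloor$. Then
\[
m+m'+k\le4\delta n,\qquad \frac{w_n}{w_{n-m}}\le(1-2\delta)^{-\alpha},\qquad\frac{w_n}{w_{m'}}\le\Big(\frac2{\delta^2}\Big)^\alpha,\qquad\frac{n+1}m\le\frac2\delta .
\]
Insert these bounds and \eqref{eq:betabounds} into \eqref{eq:scalar}.

For the last claim, $r_n\ge\Var(x_0)/\kappa$, so $\s_k(K_n)\le(1+\tr K_n)^k\le(1+n\kappa p_n)^k$. With $A=2^{\alpha+2}k\le n$, Bernoulli's inequality gives $1+n\kappa p_n\le A\kappa(1+p_n)^{n/A}$. At least $n/2$ indices $j<n$ have $w_j\ge2^{-\alpha}w_n$, so \eqref{eq:incr} yields
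\[
2^{-\alpha-1}n\log(1+p_n)\le\log D_n\le\log\rho_k(K_n)+k\log(A\kappa)+2^{-\alpha-2}n\log(1+p_n).
\]
Rearranging finishes the proof.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lev}}
Use Lemma~\ref{lem:gauss} with $n=T$, $U_t=X_t$ and $U=X_T$. For each fixed $v$, apply \eqref{eq:scalar} to $x_t=v^\T X_t$ with unit weights, $m=4q$, $m'=0$ and $k=d+1$. This gives
\[
1+p(v)\le\beta(T-4q,d+1)\,\rho_{d+1}(K(v))^{1/(4q)} .
\]
Since $(1+\e)/4\le1/2$ and $17\sqrt{18}<73$, parts (a) and (b) of the lemma give the result. \hfill$\blacksquare$

\medskip
The next two lemmas treat \eqref{eq:wls} and \eqref{eq:fb} together. For \eqref{eq:wls} set $\lambda=0$ and ignore the primed variables. For \eqref{eq:fb} set $d=L$. When considering a single window $n$, we use stationarity to shift it to the times $0,\dots,n-1$, with the target at time $n$. We then apply Lemma~\ref{lem:gauss} to the vectors $\sqrt{w_t}X_t$, $t<n$, joined by $\sqrt{\lambda w_t}X'_t$, $t<n$, if $\lambda>0$, and to $U=\sqrt{w_n}X_n$. Thus $S=S_n$ and $U^\T S^{-1}U=h_n$. Write
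\[
\Lambda_n\triangleq(n+1)\log(1+h_n).
\]

\begin{lemma}\label{lem:mgf}
Suppose that $(n+1)\log(1+p(\bv))\le b_0+C_1\log R$ for a random variable $R\ge1$ with $\E R^{1/6}\le e^A$, and that $n\ge12C_1$. Then
\[
\E\exp\Big(\frac{\Lambda_n-b}{24C_1}\Big)\le1,\qquad b=(1+\eta)b_0+24C_1\big(A+d\log(18/\eta)\big).
\]
\end{lemma}

\begin{proof}
Take $\e=\eta$ and $q=\lfloor(n+1)/(12C_1)\rfloor$ in Lemma~\ref{lem:gauss}(a). Since $(1+\eta)C_1q/(n+1)\le1/6$,
\[
\E\exp\Big(\frac q{n+1}\big(\Lambda_n-(1+\eta)b_0\big)\Big)\le(18/\eta)^{d}e^A .
\]
The right side is at least one, so Jensen's inequality lets us lower $q/(n+1)$ to $1/(24C_1)$.
\end{proof}

\begin{lemma}\label{lem:risk}
Suppose that $b\ge d$, $C_0\ge1$, and $\E\exp((\Lambda_n-b)/C_0)\le1$ whenever $C_0d\le n\le T$. There is a constant $C$, depending only on $\alpha$ and $C_0$, such that for $T\ge Cd$ the forecast \eqref{eq:forecast} satisfies
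\[
\E(Y_T-\widehat Y)^2\le\sigma^2\exp\left(\frac{(1+\eta)(1+1/\alpha)b+C(d+\log b)}T\right).
\]
\end{lemma}

\begin{proof}
Let $\theta_\star$ attain $\sigma^2$. Set $V_t=Y_t-\theta_\star^\T X_t$, $V'_t=Y'_t-\theta_\star^\T X'_t$, $\Delta_n=Y_T-\widehat\theta_n^\T X_T$ and $\Omega=\sum_{n=0}^Tw_n$. By convexity,
\[
(Y_T-\widehat Y)^2\le FG,\qquad F\triangleq\frac{\Omega}{\sum_nc_n},\qquad G\triangleq\frac1\Omega\sum_nc_n\Delta_n^2 .
\]

\emph{The mean of $G$.} Let $Q_n(\theta)$ be the criterion of window $n$ after the time shift. We have $Q_n(\widehat\theta_n+u)=\min Q_n+u^\T S_nu$. Dropping the newest backward term from $Q_{n+1}$ gives, in shifted time,
\[
\min Q_{n+1}-\min Q_n\ge\min_u\big\{u^\T S_nu+w_n(\Delta_n-u^\T X_n)^2\big\}=c_n\Delta_n^2 .
\]
The last identity also holds when $h_n=\infty$, both sides being zero. Taking expectations and summing, $\E G\le\E Q_{T+1}(\theta_\star)/\Omega=(1+\lambda)\sigma^2$.

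\emph{The second moment of $G$.} The vector $u=\widehat\theta_n-\theta_\star$ satisfies $u^\T S_nu\le Q_n(\theta_\star)$. If $h_n<\infty$, it follows that
\begin{equation}\label{eq:crude}
\Delta_n^2\le2V_n^2+2h_n\sum_{t<n}\big(V_t^2+\lambda (V'_t)^2\big).
\end{equation}
Now $nh_n/(1+h_n)\le\min(n,\Lambda_n)$, which has $L^4$ norm at most $Cb$ for every $n\le T$. As $V_t$ and $V'_t$ are Gaussian with variance $\sigma^2$, the H\"older and Minkowski inequalities give $\|G\|_2\le Cb\sigma^2$.

\emph{The factor $F$.} Let $n_0=\lceil C_0d\rceil$ and $\Omega'=\sum_{n=n_0}^Tw_n$. The weights increase, so $\log(\Omega/\Omega')\le2n_0/T$ for $T\ge2n_0$. Discard the terms $n<n_0$ from $\sum_nc_n$ and apply Jensen's inequality:
\[
\log F\le\frac{2n_0}T+\sum_{n=n_0}^T\frac{w_n}{\Omega'(n+1)}\Lambda_n .
\]
Since $1/(n+1)$ decreases, for $T\ge C$ the coefficients of the $\Lambda_n$ sum to at most
\[
\frac{\sum_{j=1}^{T+1}j^{\alpha-1}}{\sum_{j=1}^{T+1}j^\alpha}\le\frac{(\alpha+1)(T+2)^\alpha}{\alpha(T+1)^{\alpha+1}}\le s\triangleq\frac{(1+\eta)(1+1/\alpha)}T .
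\]
Hence $\log F\le2n_0/T+s\bar\Lambda$ for a deterministic convex combination $\bar\Lambda$ of $\Lambda_{n_0},\dots,\Lambda_T$. By convexity $\E\exp((\bar\Lambda-b)/C_0)\le1$.

\emph{Conclusion.} Let $b_1=b+2C_0\log b$, $F_0=\exp(2n_0/T+sb_1)$ and $N=\exp((\bar\Lambda-b_1)/(2C_0))$. Then $\|N\|_2\le1/b$. For $T\ge C$ we have $2C_0s\le1$, and so $F\le F_0N^{2C_0s}\le F_0(1+2C_0sN)$. Therefore
\[
\E FG\le F_0\big(\E G+2C_0s\|N\|_2\|G\|_2\big)\le F_0\sigma^2(1+C/T).\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}}
For $n\ge Cd$, apply \eqref{eq:scalar2} to $x_t=v^\T X_t$ with $k=d+1$. By Lemma~\ref{lem:gauss}(b), Lemma~\ref{lem:mgf} applies with $R=\rho_{d+1}(K(\bv))$ and $A=d\log(17d)$. So Lemma~\ref{lem:risk} applies with $b=(1+\eta)^2d^2+Cd\log(2d)$, and \eqref{eq:eta} gives \eqref{eq:upper}. The condition involving $\kappa$ passes to each process $v^\T X_t$, because conditioning on less cannot reduce the variance. The second choice of $b_0$ then gives $b=Cd\log(2d\kappa)$ and \eqref{eq:upperkappa}. \hfill$\blacksquare$

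\paragraph{Proof of Theorem~\ref{thm:minimax}}
Let $f:\R\to\R^k$ be smooth, with $f(0),f'(0),\dots,f^{(k-1)}(0)$ linearly independent. For $n\ge k$ we claim that
\begin{equation}\label{eq:slow}
1+\ell\Big(f(\omega n),\sum_{t<n}f(\omega t)f(\omega t)^\T\Big)\to\beta(n,k)\qquad\text{as }\omega\downarrow0 .
\end{equation}
By Taylor's theorem there are invertible matrices $A_\omega$ with $A_\omega f(\omega t)\to(1,t,\dots,t^{k-1})^\T$. Leverage is invariant under $A_\omega$, and the limiting Gram matrix is invertible. The limit in \eqref{eq:slow} is therefore the minimum of $1+\|a\|^2$ subject to $n^i=\sum_{t<n}a_tt^i$ for $i<k$. This constraint says that $(\zeta-1)^k$ divides $\zeta^n-\sum_ta_t\zeta^t$, so the minimum is $\beta(n,k)$ by Lemma~\ref{lem:poly} below.

Now take independent standard Gaussians $g_j,g'_j$ and define a stationary process in $\R^k$ by
\begin{equation}\label{eq:Z}
Z_{t,j}=g_j\cos(j\omega t)+g'_j\sin(j\omega t),\qquad j=1,\dots,k .
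\end{equation}
Then $Z_t=f(\omega t)$, and the Wronskian of $f$ at $0$ is a polynomial in $(g,g')$. At $g_j=1$, $g'_j=\mathrm i$ it is a nonzero Vandermonde determinant, so it is almost surely nonzero. By \eqref{eq:slow} and Fatou's lemma,
\begin{equation}\label{eq:Zlev}
\liminf_{\omega\downarrow0}\ \E\Big[1+\ell\Big(Z_n,\sum_{t<n}Z_tZ_t^\T\Big)\Big]\ge\beta(n,k).
\end{equation}
Let $Y_t=\theta^\T Z_t+W_t$, where $W$ is independent standard white noise. Under the prior $\theta\sim N(0,\tau I)$, the law of $Y_n$ given $Z_{0:n}$ and $Y_{0:n-1}$ is Gaussian with variance
\begin{equation}\label{eq:post}
\nu_\tau=1+Z_n^\T\Big(\tau^{-1}I+\sum_{t<n}Z_tZ_t^\T\Big)^{-1}Z_n .
\end{equation}
So every forecaster has worst-case risk at least $\E\nu_\tau$, while $\sigma^2=1$ for each $\theta$. Take $(n,k)=(T,d)$, let $\tau\uparrow\infty$, and then let $\omega\downarrow0$. This gives $\mathcal R(d,T)\ge\beta(T,d)$.

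For the upper bound fix $\alpha$. If $T\ge C_\alpha d$, then \eqref{eq:upper} and \eqref{eq:betabounds} give $\log\mathcal R(d,T)\le(1+2/\alpha+o(1))\log\beta(T,d)$. If $cd\le T\le C_\alpha d$, use OLS. The bound \eqref{eq:crude} with unit weights shows that its ratio is at most $4(T+1)\|1+\ell_T\|_2$. Theorem~\ref{thm:lev} with $q=\lceil\sqrt d\rceil$ and $\e=1/d$ then gives, for large $d$,
\[
\log\mathcal R(d,T)\le(1+1/d)\log\beta(T-4q,d+1)+O(\sqrt d\log d).
\]
In this range, changing either argument of $\beta$ by one changes $\log\beta$ by $O_c(1)$, by \eqref{eq:beta}. Also $\log\beta(T,d)\ge d/(C_\alpha+1)$. So the right side is $(1+o(1))\log\beta(T,d)$. Finally let $\alpha\to\infty$. \hfill$\blacksquare$

\subsection{Proofs for autoregressions}

\paragraph{Proof of Theorem~\ref{thm:arupper}}
Fix $n$ with $CL\le n\le T$. Let $\mu$ be the spectral measure of $Y$ on the unit circle. For a real polynomial $u$, let $\Gamma_m(u)$ be the $m\times m$ Toeplitz matrix of the measure $|u|^2\,d\mu$. This is a deterministic function of $u$: the covariance matrix of $m$ consecutive values of $u(\B)Y$. For $K\succeq0$ of size $m$, counting subsets gives
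\begin{equation}\label{eq:sk}
\prod_{j\le i}(1+\gamma_j(K))\le\s_i(K)\le(m+1)^i\prod_{j\le i}(1+\gamma_j(K)).
\end{equation}

\emph{Step 1: antisymmetric filters.} Let $\mathcal A$ be the space of real polynomials of degree at most $L+2$ with $z^{L+2}u(1/z)=-u(z)$. Its dimension is $k=\lfloor(L+3)/2\rfloor$. Equip it with the random quadratic form $\mathcal Q(u)=\sum_{t=2}^{n-1}(u(\B)Y_t)^2$, let $u^{(1)},\dots,u^{(k)}$ be an orthonormal basis, and put $\bar K=\sum_i\Gamma_{n-2}(u^{(i)})$. By Cauchy--Schwarz, $|u(z)|^2\le\mathcal Q(u)\sum_i|u^{(i)}(z)|^2$. Hence
\begin{equation}\label{eq:dom}
\Gamma_{n-2}(u)\preceq\mathcal Q(u)\,\bar K\qquad\text{for all }u\in\mathcal A .
\end{equation}
We claim that, for $N=k+L+1$,
\begin{equation}\label{eq:Kbar}
\E\left(\frac{\s_N(\bar K)}{\s_{k+1}(\bar K)}\right)^{1/2}\le2^N(k+1)^{(k+1)/2}(17k)^k .
\end{equation}

Let $g\sim N(0,I_k)$ be independent of $Y$ and put $\bu=\sum_ig_iu^{(i)}$. This is the random direction of Lemma~\ref{lem:gauss} for the $k$-dimensional Gaussian process obtained by filtering $Y$ with a fixed basis of $\mathcal A$. Write $\E_g$ for expectation over $g$ alone. For fixed $z$, the variable $|\bu(z)|^2$ is a positive semidefinite quadratic form in $g$ with trace $\sum_i|u^{(i)}(z)|^2$. Concavity of the logarithm and $\E\log g_1^2>-\log4$ give
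\[
\exp\big(\E_g\log|\bu(z)|^2\big)\ge\frac14\sum_i|u^{(i)}(z)|^2 .
\]
By \eqref{eq:andreief} below, there is a positive measure $\nu$ on tuples $(z_j)$ of length at most $N$ such that the Toeplitz matrix of $\varphi\,d\mu$ of size $n-2$ has $\s_N=\int\prod_j\varphi(z_j)\,d\nu$ for every continuous $\varphi\ge0$. Jensen's inequality for the convex functional $\psi\mapsto\log\int e^\psi d\nu$ therefore gives
\[
\s_N(\bar K)\le4^N\exp\big(\E_g\log\s_N(\Gamma_{n-2}(\bu))\big).
\]
Next, $\s_N(K)\le\det(I+K)$ and \eqref{eq:dom} give
\[
\s_N(\Gamma_{n-2}(\bu))\le\rho_{k+1}(\Gamma_{n-2}(\bu))\,(1+\|g\|^2)^{k+1}\,\s_{k+1}(\bar K).
\]
Combining the two displays with Jensen's inequality,
\[
\frac{\s_N(\bar K)}{\s_{k+1}(\bar K)}\le4^N(k+1)^{k+1}\Big(\E_g\,\rho_{k+1}(\Gamma_{n-2}(\bu))^{1/2}\Big)^2 .
\]
Now Lemma~\ref{lem:gauss}(b) proves \eqref{eq:Kbar}.

\emph{Step 2: general filters.} For $v\in\R^L$ let $a(z)=\sum_{j=1}^Lv_jz^j$ and $a^*(z)=z^La(1/z)$. Then $f_t\triangleq a(\B)Y_t=v^\T X_t$ and $f'_t\triangleq a^*(\B)Y_t=v^\T X'_t$. The polynomials
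\[
u_1=a-z^2a^*,\qquad u_2=z(a-a^*)
\]
both lie in $\mathcal A$, and $u_1-zu_2=(1-z^2)a$. Since $u_1(\B)Y_t=f_t-f'_{t-2}$ and $u_2(\B)Y_t=f_{t-1}-f'_{t-1}$,
\[
\mathcal Q(u_i)\le2\sum_{t<n}\big(f_t^2+(f'_t)^2\big)\le2T\,v^\T S_nv,\qquad i=1,2 .
\]
This is where the backward term in \eqref{eq:fb} is used. By \eqref{eq:dom},
\[
\Gamma_{n-2}((1-z^2)a)\preceq2\Gamma_{n-2}(u_1)+2\Gamma_{n-2}(u_2)\preceq8T(v^\T S_nv)\,\bar K .
\]
The left side is $D\Gamma_n(a)D^\T$, where $D$ maps $x_{0:n-1}$ to $(x_t-x_{t-2})_{2\le t<n}$. A vector is recovered from $x_0,x_1$ and $Dx$ by summation. So $I-MD$ has rank at most two for a zero-one matrix $M$, whose operator norm is at most $n$. Weyl's inequality for singular values gives $\gamma_{j+2}(\Gamma_n(a))\le n^2\gamma_j(D\Gamma_n(a)D^\T)$. Let $K^{\mathsf f}(v)$ be the covariance matrix of $(\sqrt{w_t}f_t)_{t<n}$, regarded as a function of $v$. We have shown that, simultaneously for all $v$ and $j\ge1$,
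\begin{equation}\label{eq:eig}
\gamma_{j+2}(K^{\mathsf f}(v))\le8w_nn^2T\,(v^\T S_nv)\,\gamma_j(\bar K).
\end{equation}

\emph{Step 3: the effective rank is about $L/2$.} Take $v=\bv$, so that $\chi=\bv^\T S_n\bv$ is chi-squared with $L$ degrees of freedom. By \eqref{eq:sk},
\[
R\triangleq\rho_{k+3}(K^{\mathsf f}(\bv))\le\prod_{j>L+1}\big(1+\gamma_j(K^{\mathsf f}(\bv))\big)\prod_{j=k+4}^{k+L+3}\big(1+\gamma_j(K^{\mathsf f}(\bv))\big).
\]
The matrix $K^{\mathsf f}(\bv)$ is a principal block of the $2n\times2n$ matrix $K(\bv)$. By interlacing and \eqref{eq:sk}, the first product is at most $(2n+1)^{L+1}\rho_{L+1}(K(\bv))$. By \eqref{eq:eig} and \eqref{eq:sk}, the second is at most $(1+8w_nn^2T\chi)^L\,n^{k+1}\s_N(\bar K)/\s_{k+1}(\bar K)$. Thus
\[
R\le T^{CL}\cdot\rho_{L+1}(K(\bv))\cdot(1+\chi)^L\cdot\frac{\s_N(\bar K)}{\s_{k+1}(\bar K)} .
\]
The square root of each random factor has expectation at most $T^{CL}$, by Lemma~\ref{lem:gauss}(b), the moments of $\chi$, and \eqref{eq:Kbar}. H\"older's inequality gives $\E R^{1/6}\le T^{CL}$.

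Omitting the backward observations can only increase $p(v)$. So \eqref{eq:scalar2}, applied to $x_t=v^\T X_t$ with $k+3$ in place of $k$, gives
\[
(n+1)\log(1+p(\bv))\le(1+\eta)L^2/4+CL+C\log R .
\]
By Lemma~\ref{lem:mgf}, Lemma~\ref{lem:risk} applies with $b=(1+\eta)^2L^2/4+CL\log T$. The result follows from \eqref{eq:eta}. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:arlower}}
Let $k=\lfloor L/2\rfloor$ and $n=T+L-2k\le T+1$. Relabel time so that we observe $Y_{-2k:n-1}$ and forecast $Y_n$. Fix $0<\omega<\pi/k$ and put
\[
\phi_c(z)=\prod_{j=1}^k(1-c_jz+z^2),\qquad c^0_j=2\cos(j\omega).
\]
For $r\in(0,1)$ and $\theta\in\R^k$, let $\delta=\sqrt{1-r^2}$ and $c=c^0+\delta\theta$. If the entries of $c$ are not distinct points of $(-2,2)$, use $c=c^0$ instead. For fixed $\theta$ this does not happen when $r$ is close to one. Let $Y$ be the stationary solution of $\phi_c(r\B)Y_t=W_t$, with $W$ standard white noise.

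By partial fractions, the $t$th Taylor coefficient of $1/\phi_c$ is $\sum_\zeta b_\zeta\zeta^t$. The sum is over the $2k$ simple roots of $\phi_c$, which have modulus one, and the $b_\zeta$ are nonzero and continuous in $c$. So for $m\ge0$, as $r\uparrow1$,
\[
\delta^2\,\E Y_0Y_m=(1-r^2)\,r^m\sum_{\zeta,\zeta'}\frac{b_\zeta\overline{b_{\zeta'}}\,\zeta^m}{1-r^2\zeta\overline{\zeta'}}\ \longrightarrow\ \sum_\zeta|b_\zeta|^2\zeta^m,
\]
with the limit evaluated at $c^0$. Also $\delta\,\E Y_tW_s\to0$. Hence the finite-dimensional laws of $(\delta Y,W)$ converge to those of $(y,W)$, where $y$ is independent of $W$ and is a sum of independent nondegenerate Gaussian sinusoids of frequencies $\omega,2\omega,\dots,k\omega$. The vector $y_{-2k:-1}$ has nonsingular covariance and determines all of $y$.

(a) Put $U_t=\phi_{c^0}(r\B)Y_t$. The data are equivalent to $(\delta Y_{-2k:-1},U_{0:n-1})$, and $U_n-Y_n$ is a known function of them. So it is equivalent to forecast $U_n$. We have
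\[
U_t=W_t+\frac{\phi_{c^0}-\phi_c}\delta(r\B)\,\delta Y_t,\qquad\frac{\phi_{c^0}-\phi_c}\delta\to\sum_j\theta_j\psi_j,\qquad\psi_j(z)=z\prod_{i\ne j}(1-c_i^0z+z^2).
\]
Let $Z'_{t,j}=\psi_j(\B)y_t$. The filter $\psi_j$ annihilates exactly those sinusoids in $y$ other than the $j$th. So $Z'$ has the law of \eqref{eq:Z} up to a nonzero scaling of each coordinate, which does not affect leverage.

The covariance of $(\delta Y_{-2k:-1},U_{0:n})$ converges to that of $(y_{-2k:-1},(\theta^\T Z'_t+W_t)_{0\le t\le n})$, which is nonsingular. These Gaussian laws therefore converge in total variation. By dominated convergence, so do their mixtures over $\theta\sim N(0,\tau I)$.

Truncate the squared loss at a level $M$. By Anderson's lemma, the Bayes risk in the limit is $\E\min(M,\nu_\tau\xi_0^2)$, where $\nu_\tau$ is \eqref{eq:post} for $Z'$. Convergence in total variation makes this a lower bound on the worst-case risk of every forecaster. Let $M\uparrow\infty$, then $\tau\uparrow\infty$, then $\omega\downarrow0$. By \eqref{eq:Zlev} and \eqref{eq:betabounds}, the worst-case risk is at least $\beta(n,k)\ge\exp(k^2/(T+2))$.

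(b) Here $L=2k$ and $n=T$. Take $\theta=0$. The error of OLS is
\[
W_T-X_T^\T\Big(\sum_{t<T}X_tX_t^\T\Big)^{-1}\sum_{t<T}X_tW_t,
\]
which is unchanged if $X$ is replaced by $\delta X$. The lag vector of $y$ is an almost surely invertible linear image of $f(\omega t)$, where $f(s)=(\cos js,\sin js)_{j\le k}$. So the error converges in law to a centered Gaussian whose variance is the left side of \eqref{eq:slow}. The coordinates of $f$ form a fundamental system of a linear differential equation of order $L$, so their Wronskian is nonzero. By Fatou's lemma and \eqref{eq:slow}, the worst-case risk is at least $\beta(T,L)\ge\exp(L^2/(T+1))$. \hfill$\blacksquare$

\subsection{Facts about Gaussian polynomials}

We use two standard consequences of hypercontractivity \cite[Chapter 5]{Jan97}. A polynomial $f$ of degree at most $d$ in Gaussian variables satisfies $\|f\|_r\le(r-1)^{d/2}\|f\|_2$ for $r\ge2$. A standard Gaussian $g$ satisfies $\|g\|_r\le\sqrt{(r-1)/(s-1)}\,\|g\|_s$ for $1<s\le r$.

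By Minkowski's inequality the first bound extends to $\Phi=(\sum_if_i^2)^{1/2}$, where each $f_i$ has degree at most $d$. Together with $\|\Phi\|_2\le\|\Phi\|_1^{1/3}\|\Phi\|_4^{2/3}$, this gives
\begin{equation}\label{eq:hyper}
\|\Phi\|_r\le(9(r-1))^{d/2}\|\Phi\|_1,\qquad r\ge2 .
\end{equation}

\begin{lemma}\label{lem:compare}
Let $f$ be a homogeneous polynomial of degree $d$ on $\R^N$. Let $G_1,G_2$ be centered Gaussian vectors with $\Cov G_1\preceq\Cov G_2$. Then $\E f(G_1)^2\le N^d\,\E f(G_2)^2$.
\end{lemma}

\begin{proof}
Composing $f$ with a linear map, we may take $G_2=g\sim N(0,I_N)$ and $G_1=Mg$ for a contraction $M$. The homogeneous polynomials of degree $d$ form a rotation invariant space of dimension at most $N^d$. For the uniform probability measure on the sphere, its reproducing kernel is constant on the diagonal and equals that dimension. So the maximum of $f^2$ on the sphere is at most $N^d$ times its average. Multiply by $\E\|g\|^{2d}$ and use $\|Mg\|\le\|g\|$.
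\end{proof}

\paragraph{Proof of Lemma~\ref{lem:gauss}}
Let $\Phi=\sqrt{\det S}$ and $D(v)=\det(I+K(v))$. By Cauchy--Binet, $\Phi^2$ is the sum of the squared $d\times d$ minors of $[U_0,\dots,U_{n-1}]$.

Write all the vectors as linear images of one standard Gaussian vector $x$, so that $v^\T Sv=x^\T M_vx$ with $M_v\succeq0$. Let $\mathbf P_v$ be the law with density $D(v)^{1/2}e^{-v^\T Sv/2}$ relative to the original one, and let $\E_v$ be its expectation. Under $\mathbf P_v$ we have $x\sim N(0,(I+M_v)^{-1})$. This is also the conditional law given $v^\T U_t+\xi_t=0$ for all $t<n$, so $v^\T U\sim N(0,p(v))$ under $\mathbf P_v$. The density of $\bv$ is
\[
\varpi(v)=(2\pi)^{-d/2}\,\E\big[\Phi e^{-v^\T Sv/2}\big]=(2\pi)^{-d/2}D(v)^{-1/2}\,\E_v\Phi .
\]
Given $\bv=v$, the vector $x$ has density $\Phi/\E_v\Phi$ relative to $\mathbf P_v$.

(a) Let $g$ be a standard Gaussian and $j\ge1$ an integer. Conditioning on $x$ gives $\E(\bv^\T U)^{2j}=\E g^{2j}\cdot\E(U^\T S^{-1}U)^j$. Condition on $\bv$ instead, and use H\"older's inequality under $\mathbf P_v$ with exponents $1+2/\e$ and $1+\e/2$. With \eqref{eq:hyper} this gives
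\[
\E\big[(\bv^\T U)^{2j}\mid\bv=v\big]\le(18/\e)^{d/2}p(v)^j\,\|g\|_{2j+j\e}^{2j}\le(18/\e)^{d/2}\big((1+\e)p(v)\big)^j\,\E g^{2j}.
\]
Hence $\E(U^\T S^{-1}U)^j\le(18/\e)^{d/2}\,\E((1+\e)p(\bv))^j$, which also holds for $j=0$. Sum by the binomial theorem and use $1+(1+\e)p\le(1+p)^{1+\e}$.

(b) For $0<s\le1$ we have $M_{sv}=s^2M_v$, so the covariance under $\mathbf P_{sv}$ dominates that under $\mathbf P_v$. Each minor is homogeneous of degree $d$ in $d^2$ variables. Lemma~\ref{lem:compare} and \eqref{eq:hyper} give
\[
\E_v\Phi\le(\E_v\Phi^2)^{1/2}\le d^d(\E_{sv}\Phi^2)^{1/2}\le(3d)^d\,\E_{sv}\Phi .
\]
Equivalently, $\varpi(v)\sqrt{D(v)/D(sv)}\le(3d)^d\varpi(sv)$. Multiply by $s^d$ and integrate over $v$ and $s$:
\begin{equation}\label{eq:dilate}
\E\Big[D(\bv)^{1/2}\int_0^1s^dD(s\bv)^{-1/2}ds\Big]\le(3d)^d .
\end{equation}

Fix $v$ and write $k=d+1$, $e_i=e_i(K(v))$ and $\s_k=\s_k(K(v))$, so that $D(sv)=\sum_ie_is^{2i}$. We claim that some $s_0\in(0,1]$ has $D(s_0v)\le2^{k+1}s_0^{2k}\s_k$. If $e_k=0$, take $s_0=1$. Otherwise let $r=e_k/e_{k-1}$. By Newton's inequalities the sequence $(e_i)$ is log-concave, so $e_i\le e_kr^{i-k}$ for all $i$. If $r\le1/2$, then $D(v)\le2\s_k$ and again $s_0=1$ works. If $r>1/2$, take $s_0^2=1/(2r)$. Then $D(s_0v)\le s_0^{2k}e_k\sum_{i\ge0}2^{k-i}$, which proves the claim.

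Since $D(sv)$ increases with $s$, the integral in \eqref{eq:dilate} is at least $s_0^kD(s_0v)^{-1/2}/k\ge(2^{k+1}\s_k)^{-1/2}/k$. Therefore
\[
\E\,\rho_{d+1}(K(\bv))^{1/2}\le(d+1)2^{(d+2)/2}(3d)^d\le(17d)^d .
\]
\hfill$\blacksquare$

\subsection{Facts about polynomials on the unit circle}

Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the uniform probability measure on the circle. For $z=(z_1,\dots,z_k)$ with $|z_j|=1$ and for $n\ge k$, let $Q(\zeta)=\prod_j(\zeta-z_j)$ and
\[
H_n(z)\triangleq\min\{\|P\|^2:\ P\text{ monic of degree }n,\ Q\text{ divides }P\}.
\]

\begin{lemma}\label{lem:poly}
$H_n(z)\le\beta(n,k)$, with equality at $z=(1,\dots,1)$.
\end{lemma}

\begin{proof}
Let $P=\Phi Q$ be the minimizer and $H=H_n(z)$. It solves a strictly convex quadratic problem in $\Phi$, so $H_n$ is smooth in the arguments of the $z_j$. Let $P^*(\zeta)=\zeta^n\overline{P(1/\bar\zeta)}$. Then $P^*(0)=1$, and $P^*=\Psi Q$ with $|\Psi|=|\Phi|$ on the circle.

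Let $\mathcal M$ be the space of multiples of $Q$ of degree at most $n$ that vanish at $0$. Since $P$ is orthogonal to the multiples of $Q$ of degree below $n$, both $\zeta P$ and $P^*$ are orthogonal to $\mathcal M$. With $\tau=\langle\zeta P,P^*\rangle/H$, the minimizer of degree $n+1$ is therefore $\zeta P-\tau P^*$. This is Szeg\H{o}'s recursion \cite{Sim05}, and it gives
\begin{equation}\label{eq:szego}
H_{n+1}(z)=(1-|\tau|^2)H_n(z).
\end{equation}

We bound $\tau$ at critical points of $H_n$. For a polynomial $F$, the inner product $\langle F,P^*\rangle$ is the coefficient of $\zeta^n$ in $FP$. So $\tau H$ is the coefficient of $\zeta^{n-1}$ in $P^2$, and $\langle\zeta^2P',P^*\rangle=\frac{n-1}2\tau H$. Next,
\[
\zeta^2P'-n\zeta P=\sum_r r\,\frac{\zeta P}{\zeta-r},
\]
where $r$ runs over the roots of $P$ with multiplicity. The terms coming from roots of $\Phi$ lie in $\mathcal M$. Pairing with $P^*$ gives
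\begin{equation}\label{eq:sumrule}
-\frac{n+1}2\,\tau H=\sum_{j=1}^kz_j\Big\langle\frac{\zeta P}{\zeta-z_j},P^*\Big\rangle .
\end{equation}
Choose $\epsilon_j$ of modulus one with $\Phi(z_j)=\epsilon_j\Psi(z_j)$. Then $\zeta(P-\epsilon_jP^*)/(\zeta-z_j)\in\mathcal M$, so
\[
\Big\langle\frac{\zeta P}{\zeta-z_j},P^*\Big\rangle=\epsilon_j\int\frac\zeta{\zeta-z_j}|P|^2=\frac{\epsilon_j}2\Big(H+\mathrm i\,\frac{\partial H_n}{\partial\arg z_j}\Big).
\]
The last step uses $\operatorname{Re}\frac\zeta{\zeta-z_j}=\frac12$ and $\frac{\partial}{\partial\arg z_j}\log|\zeta-z_j|^2=2\operatorname{Im}\frac\zeta{\zeta-z_j}$. By optimality, $\Phi$ may be held fixed when differentiating $H_n$.

At a critical point, each term in \eqref{eq:sumrule} thus has modulus $H/2$, and so $|\tau|\le k/(n+1)$. Applying \eqref{eq:szego} at a maximizer of $H_n$ gives
\[
\max_zH_n\le\Big(1-\frac{k^2}{(n+1)^2}\Big)^{-1}\max_zH_{n+1}.
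\]
By Szeg\H{o}'s theorem \cite{Sim05}, $H_n(z)$ decreases to $\exp\int\log|Q|^2=1$ as $n\to\infty$. The convergence is uniform in $z$ by Dini's theorem. Iterating the last display and using \eqref{eq:beta} proves the inequality.

The function $H_n$ is invariant under permutations and common rotations of the $z_j$, so $(1,\dots,1)$ is a critical point for every $n$. There all terms of \eqref{eq:sumrule} coincide. Hence $|\tau|=k/(n+1)$ for every $n$, and equality follows.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:toeplitz}}
The case $k=0$ is trivial. Let $\mu$ be the spectral measure, $x_t=(z_1^t,\dots,z_k^t)^\T$, and $G_n(z)=\sum_{t<n}x_t\bar x_t^\T$. Andr\'eief's identity for each principal minor, followed by Cauchy--Binet, gives for all $k$ and $n$:
\begin{equation}\label{eq:andreief}
e_k(\Gamma_n)=\frac1{k!}\int\det G_n(z)\,d\mu(z_1)\cdots d\mu(z_k).
\end{equation}
If two of the $z_j$ coincide, then $\det G_n=\det G_{n+1}=0$. Otherwise $G_n$ is invertible for $n\ge k$, and
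\[
\frac{\det G_{n+1}(z)}{\det G_n(z)}=1+\bar x_n^\T G_n^{-1}x_n=1+\min\Big\{\sum_{t<n}|a_t|^2:\ x_n=\sum_{t<n}a_tx_t\Big\}=H_n(z).
\]
Apply Lemma~\ref{lem:poly} and integrate. \hfill$\blacksquare$

\end{document}
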